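\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cd}{\stackrel{d}{\to}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\ind}[1]{1\{#1\}}

\title{The Multi-Bootstrap: An Elementary Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The measured performance of a training procedure depends on which seeds were run and on which examples were tested. The Multi-Bootstrap of \citet{sellam} accounts for both by resampling both, and it is consistent when the metric has a finite second moment. Because scores that share a seed or an example are dependent, the original proof uses a Poisson coupling, a strong law for exchangeable arrays, and a further strong law proved by truncation. We give a short proof that needs none of these. Once the effects of the seed and of the example are subtracted, the scores are uncorrelated, and a telescoping identity bounds their bootstrap variance at all sample sizes through a single series with finite mean. The rest concerns ordinary sample means. We obtain almost sure conditional convergence under the second moment assumption alone, together with a formula for the limiting variance.
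\end{abstract}

\section{Introduction}

An experiment that evaluates several checkpoints on one test set produces a table of scores, with a row for each example and a column for each seed. To measure the uncertainty in the average of this table, \citet{sellam} resample its rows and its columns independently. Their Theorem~1 states that the error of the average is asymptotically normal, and that the resampled error has the same limit.

The second assertion is the harder one, because their proof establishes it for almost every realization of the table. The proof replaces multinomial weights with Poisson weights and then controls the resulting remainders in five lemmas. These rely on the strong law for separately exchangeable arrays, and on a separate argument involving truncation, geometric subsequences and the Borel--Cantelli lemma.

This paper shows that the dependence in the table can be handled without any limit theorem. We contribute the following:

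\begin{itemize}
\item We prove the theorem (\S\ref{sec:theorem}, Appendix~\ref{sec:proof}) with just one bootstrap remainder. We bound it by counting covariances, telescoping a square, and applying the Cauchy--Schwarz inequality. There is no coupling, array strong law, martingale, maximal inequality or subsequence argument. The strong law and the central limit theorem are applied only to independent real variables.
\item We determine when the limiting variance is positive. The original statement says that it always is, which overlooks a degenerate case (\S\ref{sec:interpret}).
\item We show that the same bound covers unpaired designs and experiments with far fewer seeds than examples (\S\ref{sec:application}).
\end{itemize}

\paragraph{Additional Related Work.}
Resampling rows and columns was considered by \citet{mccullagh} and studied by \citet{owen} as the \emph{pigeonhole bootstrap}. Our Lemma~\ref{lem:variance} is a weakened form of Owen's exact variance formula (his Theorem~1), with the same proof. The closest limit theorems are those of \citet{ddg18,ddg21}, which predate the Multi-Bootstrap and treat the more general setting of empirical processes on exchangeable arrays. The first paper proves bootstrap consistency in probability, and the second gives almost sure results. As their authors describe them, both proofs use ergodic theorems or laws of large numbers for arrays. \citet{menzel} uses the same decomposition into row, column and interaction terms as we do, for a different bootstrap and under higher moment assumptions. More recently, \citet{barthel} prove bootstrap consistency in probability for U-statistics whose kernels vary with the sample size.

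The average of the table is a two-sample U-statistic, and our outline is the usual one for such statistics: apply the decomposition of \citet{hoeffding}, bootstrap the linear part as a mean, and show that the rest is negligible \citep[see, e.g.,][]{arcones,dehling}. Lemma~\ref{lem:mean}, on the bootstrap of a mean, is due to \citet{bickel} and \citet{singh}; we prove it for completeness. Our simplification lies in the almost sure control of the remainder, Lemma~\ref{lem:telescope}. That lemma is a two-index relative of the strong law of \citet{rajchman} for uncorrelated variables. Expanding a squared partial sum and summing expectations are familiar devices for single sequences \citep[for related arguments, see][]{szablowski}, but we have not seen them used in this way for the bootstrap.

\section{Setup Description}

\paragraph{Samples.}
The test examples $Z_i=(X_i,Y_i)$, $i\ge1$, are iid with law $D$. The seeds $S_j$, $j\ge1$, are iid with law $M$ and independent of the examples. Seed $s$ produces a model $f_s$, and we write $\ell(z,s)$ for its score $\ell(x,y,f_s)$ on $z=(x,y)$, a jointly measurable real function. With $n_x$ examples and $n_s$ seeds, the target and its estimate are
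\[
\theta=\E[\ell(Z,S)],\qquad
\widehat\theta=\frac1{n_xn_s}\sum_{i=1}^{n_x}\sum_{j=1}^{n_s}\ell(Z_i,S_j).
\]

\paragraph{Resampling.}
Draw $Z_1^*,\dots,Z_{n_x}^*$ uniformly with replacement from $Z_1,\dots,Z_{n_x}$. Independently, draw $S_1^*,\dots,S_{n_s}^*$ in the same way from $S_1,\dots,S_{n_s}$. The Multi-Bootstrap estimate is
\[
\widehat\theta^*=\frac1{n_xn_s}\sum_{i=1}^{n_x}\sum_{j=1}^{n_s}\ell(Z_i^*,S_j^*).
\]

\section{Consistency of the Multi-Bootstrap}
\label{sec:theorem}

\subsection{Statement}

The limit depends on how much the expected score varies across examples and across seeds, as measured by
\[
v_x=\Var\big(\E[\ell(Z,S)\mid Z]\big),\qquad v_s=\Var\big(\E[\ell(Z,S)\mid S]\big).
\]

\begin{theorem}
\label{thm:main}
Suppose that $\E[\ell^2(Z,S)]<\infty$, and that $n=n_x+n_s\to\infty$ with $n_s/n\to p_s\in(0,1)$. Put
\[
\sigma^2=\frac{v_x}{1-p_s}+\frac{v_s}{p_s}<\infty .
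\]
Then:
\begin{enumerate}
\item[(a)] $\sqrt n(\widehat\theta-\theta)\cd\normal(0,\sigma^2)$.
\item[(b)] Almost surely, $\sqrt n(\widehat\theta^*-\widehat\theta)\cd\normal(0,\sigma^2)$ conditionally on $(Z_i)_{i\ge1}$ and $(S_j)_{j\ge1}$.
\item[(c)] Almost surely, the same convergence holds conditionally on $(Z_i)_{i\ge1}$ alone.
\end{enumerate}
\end{theorem}

Appendix~\ref{sec:proof} contains the whole proof.

\subsection{Interpreting the Result}
\label{sec:interpret}

\paragraph{Assumptions and Conditioning.}
\citet{sellam} state (a) and (c), and their proof addresses the stronger (b). They also assume finite second moments for fixed seeds and for fixed examples, which we do not need.

\paragraph{Positivity of the Variance.}
We read $\normal(0,0)$ as the point mass at zero. The formula gives $\sigma^2>0$ exactly when $v_x+v_s>0$. The original statement asserts $\sigma^2>0$ without this condition, but the condition cannot be dropped: a constant metric meets all of the hypotheses and has $\widehat\theta=\theta$. In fact, by (a), a positive limiting variance is impossible whenever $v_x=v_s=0$. Theorem~\ref{thm:main} thus gives the original conclusion in every case in which it is true, and the correct limit otherwise.

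\section{Application: Other Experimental Designs}
\label{sec:application}

The following consequences use the notation of Appendix~\ref{sec:proof} and play no part in the proof.

\paragraph{Paired and Unpaired Samples.}
Let $\ell'$ be the square-integrable score of a second procedure. If the two procedures share their seeds, Theorem~\ref{thm:main} applies directly to $\ell'-\ell$. Suppose instead that the second has its own $n_s$ independent seeds, resampled independently, while the examples and their resample are shared. Subtract the expansions (\ref{eq:sample}) for the two procedures, and likewise (\ref{eq:boot}). This leaves three independent sample means and two remainders, each negligible by Step~2. Step~3 then gives the estimated difference and its bootstrap the same normal limit, with variance $\Var(a'(Z)-a(Z))/(1-p_s)+(v_s+v_s')/p_s$.

\paragraph{Few Seeds.}
Suppose that $n_s\to\infty$ and $n_s/n_x\to0$. The bounds (\ref{eq:rem}) and (\ref{eq:bootrem}) hold for all pairs of sample sizes, so both remainders are negligible after multiplication by $\sqrt{n_s}$. So are the terms involving $a$, which are of order $n_x^{-1/2}$ by Step~3. Hence (a)--(c) hold with $\sqrt{n_s}$ in place of $\sqrt n$ and $v_s$ in place of $\sigma^2$.

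\section{Conclusion}

The Multi-Bootstrap amounts to two ordinary bootstraps, one for the examples and one for the seeds, plus an interaction term. The interactions are dependent, but they are uncorrelated, and this alone makes their bootstrap variance negligible almost surely.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We write $D_ng$ and $D_n^*g$ for the averages of a function $g$ over the observed and the resampled examples, and $M_ng$ and $M_n^*g$ for the corresponding averages over seeds. Expectation over the resampling, with both observed sequences held fixed, is $\E^*$. Unless other limits are shown, sums over $i$ run from $1$ to $n_x$ and sums over $j$ from $1$ to $n_s$.

Step~1 splits each error into two sample means and a remainder. Step~2 bounds the remainders, and Step~3 finds the limit of the means. The lemmas are proved afterwards.

\paragraph{Step 1}
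Define the example effect, the seed effect and the interaction by
\[
a(z)=\E[\ell(z,S)]-\theta,\qquad b(s)=\E[\ell(Z,s)]-\theta,\qquad r(z,s)=\ell(z,s)-\theta-a(z)-b(s),
\]
setting $a$ or $b$ to zero on the null set where the integrand is not integrable. By Jensen's inequality, all three are square integrable. The variables $a(Z)$ and $b(S)$ have mean zero and variances $v_x$ and $v_s$, and $r$ integrates to zero in either argument for almost every value of the other.

Put $r_{ij}=r(Z_i,S_j)$ and $\rho^2=\E[r_{11}^2]$. Then
\begin{equation}
\E[r_{ij}r_{i'j'}]=0\qquad\text{whenever }(i,j)\ne(i',j').
\label{eq:orth}
\end{equation}
Indeed, if $i\neq i'$, then $r_{i'j'}$ does not involve $Z_i$, and integrating over $Z_i$ first gives zero. If $j\ne j'$, integrate over $S_j$ first.

Averaging $\ell=\theta+a+b+r$ over the observed and the resampled tables gives
\begin{align}
\widehat\theta-\theta&=D_na+M_nb+\Delta,\label{eq:sample}\\
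\widehat\theta^*-\widehat\theta&=(D_n^*-D_n)a+(M_n^*-M_n)b+\Delta^*,\label{eq:boot}
\end{align}
where, with $r^*_{ij}=r(Z_i^*,S_j^*)$,
\[
\Delta=\frac1{n_xn_s}\sum_{i,j}r_{ij},\qquad
\Delta^*=\frac1{n_xn_s}\sum_{i,j}(r^*_{ij}-\Delta).
\]

\paragraph{Step 2}
For the first remainder, (\ref{eq:orth}) gives
\begin{equation}
\E[\Delta^2]=\frac{\rho^2}{n_xn_s}.
\label{eq:rem}
\end{equation}
The second is controlled by the squared row sums, column sums and entries,
\[
T=\sum_i\Big(\sum_j r_{ij}\Big)^2+\sum_j\Big(\sum_i r_{ij}\Big)^2+\sum_{i,j}r_{ij}^2 .
\]

\begin{lemma}
\label{lem:variance}
$\E^*[(\Delta^*)^2]\le T/(n_xn_s)^2$.
\end{lemma}

\begin{lemma}
\label{lem:telescope}
There is an almost surely finite random variable $K$, determined by $(r_{ij})_{i,j\ge1}$, such that $T\le K\,n_xn_s(n_x+n_s)^{3/4}$ for all $n_x,n_s\ge1$.
\end{lemma}

Together, the two lemmas give
\begin{equation}
\E^*[(\Delta^*)^2]\le \frac{K}{n^{1/4}}\Big(\frac1{n_x}+\frac1{n_s}\Big).
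\label{eq:bootrem}
\end{equation}
The ratios $n/n_x$ and $n/n_s$ are bounded. By (\ref{eq:rem}), (\ref{eq:bootrem}) and Chebyshev's inequality, $\sqrt n\,\Delta\to0$ in probability and, almost surely, $\sqrt n\,\Delta^*\to0$ in conditional probability.

\paragraph{Step 3}
The variables $\sqrt{n_x}\,D_na$ and $\sqrt{n_s}\,M_nb$ are independent. By the central limit theorem, they converge in distribution to $\normal(0,v_x)$ and $\normal(0,v_s)$. Since $n/n_x\to1/(1-p_s)$ and $n/n_s\to1/p_s$, part (a) follows from (\ref{eq:sample}), Step~2 and Slutsky's lemma. For the resampled means we use the classical analogue.

\begin{lemma}
\label{lem:mean}
Let $\xi_1,\xi_2,\dots$ be iid with mean zero and variance $v<\infty$. Let $\bar\xi_m$ be the average of the first $m$, and $\bar\xi_m^*$ the average of $m$ uniform draws with replacement from these. Almost surely, $\sqrt m(\bar\xi^*_m-\bar\xi_m)\cd\normal(0,v)$ conditionally on $(\xi_i)_{i\ge1}$.
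\end{lemma}

Fix sequences of examples and seeds for which $K<\infty$ and the conclusion of Lemma~\ref{lem:mean} holds for both $(a(Z_i))$ and $(b(S_j))$. This excludes only a null set. Under resampling, $\sqrt{n_x}(D_n^*-D_n)a$ and $\sqrt{n_s}(M_n^*-M_n)b$ are independent, with limits $\normal(0,v_x)$ and $\normal(0,v_s)$. Part (b) follows from (\ref{eq:boot}), Step~2 and Slutsky's lemma.

Finally, by Fubini's theorem, for almost every sequence of examples the convergence in (b) holds for almost every sequence of seeds. For bounded continuous $g$, integrate $\E^*[g(\sqrt n(\widehat\theta^*-\widehat\theta))]$ over the seeds and apply dominated convergence. This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:variance}}

Each $r^*_{ij}$ has conditional mean $\Delta$. Hence $(n_xn_s)^2\,\E^*[(\Delta^*)^2]$ is the sum, over ordered pairs of cells, of the covariances $\E^*[r^*_{ij}r^*_{i'j'}]-\Delta^2$. Cells that share neither a row nor a column are conditionally independent and contribute zero. For all other pairs, we discard the term $-\Delta^2$.

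There are at most $n_xn_s^2$ ordered pairs of distinct cells in a common row. For each of them, conditioning on the shared resampled example shows that the expected product is
\[
\frac1{n_x}\sum_i\Big(\frac1{n_s}\sum_j r_{ij}\Big)^2.
\]
These pairs therefore contribute at most the first term of $T$. By symmetry, distinct cells in a common column contribute at most the second. Each of the $n_xn_s$ pairs of identical cells has expected product $(n_xn_s)^{-1}\sum_{i,j}r_{ij}^2$, which accounts for the third. \qed

\subsection{Proof of Lemma~\ref{lem:telescope}}

Let $R_{ij}=r_{i1}+\dots+r_{ij}$ and $C_{ij}=r_{1j}+\dots+r_{ij}$ be the partial sums along a row and down a column. Any real numbers $u_1,\dots,u_m$ satisfy
\[
\Big(\sum_{k=1}^m u_k\Big)^2+\sum_{k=1}^m u_k^2=2\sum_{k=1}^m u_k(u_1+\dots+u_k).
\]
Applying this to every row and every column of the table and adding, we obtain
\[
T\le T+\sum_{i,j}r_{ij}^2=2\sum_{i,j}r_{ij}(R_{ij}+C_{ij})\le\sum_{i,j}w_{ij},
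\qquad\text{where } w_{ij}=2|r_{ij}|\big(|R_{ij}|+|C_{ij}|\big).
\]
The terms $w_{ij}$ are nonnegative and do not depend on $n_x$ or $n_s$. Therefore $T\le K\,n_xn_s(n_x+n_s)^{3/4}$ for all sample sizes, with
\[
K=\sum_{i=1}^\infty\sum_{j=1}^\infty\frac{w_{ij}}{ij\,(i+j)^{3/4}}.
\]
It remains to check that $K$ is finite. By (\ref{eq:orth}), $\E[R_{ij}^2]=j\rho^2$ and $\E[C_{ij}^2]=i\rho^2$. The Cauchy--Schwarz inequality then gives $\E[w_{ij}]\le2\rho^2(\sqrt j+\sqrt i)\le4\rho^2(i+j)^{1/2}$. Since $i+j\ge(ij)^{1/2}$,
\[
\E[K]\le4\rho^2\sum_{i=1}^\infty\sum_{j=1}^\infty\frac1{ij\,(i+j)^{1/4}}
\le4\rho^2\Big(\sum_{i=1}^\infty i^{-9/8}\Big)^2<\infty .
\]
Thus $K<\infty$ almost surely. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

We use the Lindeberg--Feller theorem \citep[\S3.4]{durrett}. It states that if $\eta_{m1},\dots,\eta_{mm}$ are independent and centered for each $m$, with $\sum_k\E[\eta_{mk}^2]\to v>0$ and $\sum_k\E[\eta_{mk}^2\ind{|\eta_{mk}|>\epsilon}]\to0$ for every $\epsilon>0$, then $\sum_k\eta_{mk}\cd\normal(0,v)$. For $v=0$ the same conclusion follows from Chebyshev's inequality.

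By the iid strong law, almost surely $\bar\xi_m\to0$ and
\[
\frac1m\sum_{i=1}^m\xi_i^2\ind{|\xi_i|>c}\to\E[\xi_1^2\ind{|\xi_1|>c}]\qquad\text{for every integer }c\ge0 .
\]
Fix such a sequence, and take $\eta_{mk}=(\xi_k^*-\bar\xi_m)/\sqrt m$, where $\xi_k^*$ is the $k$th draw. These variables are independent and centered. Their variances sum to $m^{-1}\sum_{i=1}^m\xi_i^2-\bar\xi_m^2$, which tends to $v$ by the case $c=0$.

Now fix $\epsilon>0$ and an integer $c\ge1$. For large $m$ we have $|\bar\xi_m|\le1$ and $\epsilon\sqrt m\ge c+1$. Then $|\xi_i-\bar\xi_m|>\epsilon\sqrt m$ forces $|\xi_i|>c$, and hence $|\xi_i-\bar\xi_m|\le2|\xi_i|$. The Lindeberg sum therefore satisfies
\[
\limsup_{m\to\infty}\frac1m\sum_{i=1}^m(\xi_i-\bar\xi_m)^2\,\ind{|\xi_i-\bar\xi_m|>\epsilon\sqrt m}\le4\,\E[\xi_1^2\ind{|\xi_1|>c}].
\]
The right side tends to zero as $c\to\infty$, so the Lindeberg condition holds. \qed

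\end{document}
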